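# The Exact Efficiency Bound for a Cointegrating Vector in Large Gaussian Systems, and a Single-Equation Estimator That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a cointegrating vector can be estimated when the number of series $N$ is proportional to the sample size $T$. The model is the Gaussian vector error correction model with one cointegrating relation, no lagged differences and no deterministic terms. Neither sparsity nor weak exogeneity is assumed. As $N/T\to c\in(0,1)$, the minimax mean squared error of the estimated equilibrium error converges to the root of an explicit cubic equation, which depends on $c$ and five scalar characteristics of the system. The same limit bounds the loss of every equivariant estimator at each individual system. A penalized single-equation estimator attains the bound without knowledge of the five scalars. For $c<1/2$, both single-equation least squares and Johansen's maximum likelihood estimator are strictly inefficient outside an explicit null set of parameters. In particular, both are inefficient under weak exogeneity.

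*JEL-Codes*: C13, C32, C55

## 1 Introduction

This paper derives the efficiency bound for a cointegrating vector whose dimension is proportional to the sample size, and constructs an estimator that attains it. In small systems the theory has long been settled. The maximum likelihood estimator of Johansen (1988) is efficient (Phillips, 1991). Least squares in the conditional error correction model shares this efficiency when the conditioning variables are weakly exogenous, and generally loses it otherwise (Johansen, 1992).

Smeekes and Wijler (2021) build their procedure SPECS on the conditional model. They argue that full systems have too many parameters, and that weak exogeneity is implausible in large datasets. Their theory therefore does without weak exogeneity, and their Section 2.2 leaves open whether the resulting loss of asymptotic efficiency matters in practice. The classical benchmark cannot settle this, because it treats the adjustment rates and the covariance matrix as consistently estimable. One first needs to know what the best procedure achieves when they are not.

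Existing estimation theory for large cointegrated systems concerns consistency, rates and selection. Liang and Schienle (2019), Zhang et al. (2019) and Smeekes and Wijler (2021) let the dimension grow slowly. The unrestricted least squares and ridge estimators in the last of these papers allow $o(T^{1/4})$ stochastic trends. Mei and Shi (2024) and Chen et al. (2026) allow more regressors than observations under sparsity. The latter note that random matrix methods for dense regression have yet to be explored under cointegration.

For $N$ proportional to $T$, Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study the canonical correlations behind Johansen's rank test. Their results concern testing. Mikusheva and Sølvsten (2025) show that feedback biases least squares in time series regressions with many regressors. Exact minimax risks in the proportional regime are known for regression with independent observations (Dicker, 2016).

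We make three contributions, all for the Gaussian first-order model of rank one. First, we find the exact asymptotic minimax risk for every $c=\lim N/T\in(0,1)$. It reduces to the classical bound as $c\to0$. Second, we show that a single equation suffices to attain it, with or without weak exogeneity. One adds two quadratic terms to the conditional sum of squares, with weights that can be estimated consistently. This includes the range $c>1/2$, where neither classical estimator is defined. Third, for $c<1/2$ we prove that both classical estimators miss the bound outside a null set of parameters.

The proofs draw on several earlier ideas. Invariance and random coefficients are familiar from the many-instruments literature (Bekker, 1994; Chamberlain and Imbens, 2004; Chioda and Jansson, 2009), where the parameter of interest has fixed dimension. The use of a prior adapted to the triangular group goes back to Giri et al. (1963). We differentiate along random rotations as in Pastur and Vasilchuk (2000). The difficulty specific to our problem is that the levels are partial sums of the conditioning variables, and both respond to the unobserved equilibrium error.

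Section 2 presents the model and Section 3 the estimator. Section 4 contains the results, and Section 5 concludes. The main proofs are in Appendix A and the spectral calculations in Appendix B.

Regarding notation, $\|\cdot\|$ is the Euclidean or operator norm, and $K$ is a constant that does not depend on $T$. The $T\times T$ lag matrix $L$ has ones just below the diagonal and zeros elsewhere. We write w.p.a.1 for "with probability approaching one".

## 2 The Large Error Correction System

### 2.1 Data Generating Process

Let $z_t=(y_t,x_t')'$ with $x_t\in\mathbb R^n$ and $N=n+1$. We observe
$$\Delta z_t=\alpha\beta'z_{t-1}+\epsilon_t,\qquad \beta=(1,-b')',\qquad t=1,\dots,T, \tag{1}$$
with $z_0=0$. The parameter of interest is $b\in\mathbb R^n$.

**Assumption 1.** The $\epsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $\phi=1+\beta'\alpha$ lies in $(-1,1)$.

The equilibrium error $u_t=y_t-b'x_t$ is an AR(1) process with coefficient $\phi$. Let $\gamma$ be its stationary variance.

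### 2.2 The Conditional Equation and the Feedback Matrix

The conditional model of Smeekes and Wijler (2021) is here
$$\Delta y_t=\delta_yy_{t-1}+\delta_x'x_{t-1}+\pi'\Delta x_t+\epsilon_{y,t}. \tag{2}$$
Least squares in (2) gives $\hat b_{LS}=-\hat\delta_x/\hat\delta_y$. We write $\hat b_{ML}$ for Johansen's rank-one estimator in (1), normalized on $y_t$.

Put $p_1=(1+\phi)/2$, $p_2=(1-\phi)/2$ and
$$q_{1t}=\frac{u_t+u_{t-1}}{2\sqrt{\gamma p_1}},\qquad q_{2t}=\frac{u_t-u_{t-1}}{2\sqrt{\gamma p_2}}.$$
Under stationarity $q_t=(q_{1t},q_{2t})'$ has covariance $I_2$. Regressing the innovations of $x_t$ on $\beta'\epsilon_t$ gives
$$\Delta x_t=Aq_t+e_t, \tag{3}$$
where the $e_t$ are i.i.d. $\mathcal N(0,\Sigma_e)$ and independent of the process $u$. This is only a reparametrization, and $b$, $A\in\mathbb R^{n\times2}$ and $\Sigma_e\succ0$ vary freely.

We call the $2\times2$ matrix $G=A'\Sigma_e^{-1}A$ the *feedback matrix*, and collect the five scalars in $\vartheta=(\phi,\gamma,G)$. The classical information about $b$ is proportional to
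$$J=\alpha'\Sigma^{-1}\alpha=\frac{p_2+G_{11}}{\gamma p_1}.$$
Both expressions equal the inverse long-run variance of $u_t$ given $\Delta x_t$.

**Assumption 2.** $n/T\to c\in(0,1)$. The vector $\vartheta$ does not depend on $T$ and lies in a known compact set $\Theta\subset\{|\phi|<1,\ \gamma>0,\ G\succeq0\}$.

For minimax statements, $\mathcal C_T$ is the class of all systems satisfying Assumption 1 that have the given $\phi$ and $\gamma$ and a feedback matrix $G_T$ with $\|G_T-G\|\le T^{-1/4}$. No bounds are placed on $b$ or on the eigenvalues of $\Sigma$. In finite-sample formulas, $c$ stands for $n/T$.

### 2.3 Loss and Equivariance

Stack the observations in $y,u\in\mathbb R^T$ and $X\in\mathbb R^{T\times n}$, and let $W=(I-L)X$. Our loss is
$$\mathcal L(\hat b)=T^{-1}\|X(\hat b-b)\|^2,$$
the mean squared error of the estimated equilibrium error $y-X\hat b$.

An estimator is *equivariant* if $y-X\hat b$ is unchanged when $(y_t,x_t)$ is replaced by $(y_t+g'x_t,\,Cx_t)$, for any vector $g$ and invertible matrix $C$. Both $\hat b_{LS}$ and $\hat b_{ML}$ are equivariant.

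## 3 A Penalized Single-Equation Estimator

Let $\Pi$ be the projection on the column space $\mathcal X$ of $X$, and let $M$ be the projection off the columns of $W$. Define
$$Q_1=\frac{I+L}{2\sqrt{\gamma p_1}},\qquad Q_2=\frac{I-L}{2\sqrt{\gamma p_2}},$$
$$R=(1-c)G(cI+G)^{-1},\qquad B=G+R,\qquad a_i=1-p_i-R_{ii}. \tag{4}$$
Our criterion is $(y-Xb)'P(y-Xb)$, where
$$P=\sum_{i,j=1}^2B_{ij}Q_i'MQ_j+\sum_{i=1}^2a_iQ_i'Q_i. \tag{5}$$

To interpret it, note that $MQ_2X=0$. Up to a constant, the first part is therefore a multiple of the residual sum of squares from regressing $y_{t-1}-b'x_{t-1}$, plus a fixed multiple of $\Delta y_t$, on $\Delta x_t$. This is equation (2) normalized on the equilibrium error. The second part penalizes the sums and differences of successive equilibrium errors.

The weights $a_i$ may be negative, so we use a safeguard. Let $S$ be $\Pi P\Pi$ regarded as an operator on $\mathcal X$. For a small $\delta>0$, let $S^-$ be its inverse after all eigenvalues below $\delta$ have been raised to $\delta$, extended by zero on $\mathcal X^\perp$. The estimator is defined by
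$$y-X\hat b=(I-S^-P)(I-\Pi)y. \tag{6}$$
When the safeguard does not bind, $\hat b=(X'PX)^{-1}X'Py$.

We write $\hat b_*$ for the feasible version, in which $\vartheta$ is replaced by the initial estimate of Section 4.2.

## 4 Theoretical Results

### 4.1 Asymptotic Properties

Let $m$ be the solution in $(0,1)$ of
$$\boxed{\ \frac{c\,p_1}{p_1+a_1m}+\frac{1-c}{1+\gamma Jm}+\frac{c\,p_2}{p_2+a_2m}=1.\ } \tag{7}$$
Appendix B.3 shows that there is exactly one such solution.

**Theorem 1.** Under Assumptions 1–2, for every sufficiently small fixed $\delta>0$,
$$\mathcal L(\hat b_*)\to\gamma m$$
in probability and in mean, uniformly over $\mathcal C_T$.

From now on $\delta$ is as in Theorem 1. The next result shows that the limit cannot be improved.

**Theorem 2.** Let Assumptions 1–2 hold.

(i) Every sequence of equivariant estimators satisfies
$$\mathcal L(\hat b)=\gamma m+(1+o_p(1))\,T^{-1}\|X(\hat b-\hat b_*)\|^2+o_p(1).$$

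(ii) With the infimum taken over all estimators,
$$\lim_{T\to\infty}\ \inf_{\hat b}\ \sup_{\mathcal C_T}\ \mathbb E\,\mathcal L(\hat b)=\gamma m.$$

Part (i) holds along every sequence of systems, including well-conditioned ones. It also shows that the efficient equivariant estimator is asymptotically unique. Part (ii) covers procedures such as ridge and the lasso. These may gain from structure such as sparsity, but cannot gain throughout $\mathcal C_T$.

The same estimator is optimal when the coefficient error is measured in the sample covariance of $\Delta x_t$.

**Corollary 1.** Theorems 1 and 2 remain true with $X$ replaced by $W$ in the loss and in Theorem 2(i), and with $\gamma m$ replaced by $4\gamma c\,p_2m/(p_2+a_2m)$.

We now turn to the classical estimators.

**Theorem 3.** Let Assumptions 1–2 hold with $c<1/2$, and exclude the case
$$a_1/p_1=a_2/p_2\le0. \tag{8}$$
Then there is an $\varepsilon>0$ such that, w.p.a.1,
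$$\mathcal L(\hat b_{LS})\ge\gamma m+\varepsilon\qquad\text{and}\qquad\mathcal L(\hat b_{ML})\ge\gamma m+\varepsilon.$$

Since $a_i/p_i=(1-R_{ii})/p_i-1$, condition (8) holds for at most one value of $\phi$ for each $(c,G)$.

### 4.2 Initial Estimates

Although $u$ cannot be recovered consistently, $\vartheta$ can. Let $\hat r=M(I-L)y$ be the residual from regressing $\Delta y_t$ on $\Delta x_t$. Put $L_+=L$, $L_-=L'$ and $\mathring P=(1-c)I-M$. For each sign sequence $j=(j_1,\dots,j_k)$ with $0\le k\le6$, define
$$\hat s_j=\frac{\hat r'L_{j_1}\mathring PL_{j_2}\cdots\mathring PL_{j_k}\hat r}{T(1-c)^{k+1}}.$$

The population counterparts come from a three-variable system. Take $u_t$ stationary and let $w_t=G^{1/2}q_t+e_t$, with $e_t$ independent standard normal noise in $\mathbb R^2$. In the Hilbert space of square-integrable random variables, let $P_w$ be the projection on the span of the entries of $w_t$. Put $r=\Delta u_t-P_w\Delta u_t$, and let $\mathsf L_+$ and $\mathsf L_-$ be the lag and lead operators. Define
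$$s_j(\vartheta)=\langle r,\mathsf L_{j_1}P_w\mathsf L_{j_2}\cdots P_w\mathsf L_{j_k}r\rangle.$$
The initial estimate $\hat\vartheta$ minimizes $\sum_j(\hat s_j-s_j(\cdot))^2$ over $\Theta$.

**Theorem 4.** Under Assumptions 1–2, $\hat\vartheta\to\vartheta$ in probability, uniformly over $\mathcal C_T$.

### 4.3 Implications for Particular Systems

**Small systems.** As $c\to0$, equation (7) gives $\gamma m\sim c/J$. Each stochastic trend contributes $1/(TJ)$, which is the classical bound.

**Weak exogeneity.** If $x_t$ does not adjust, then (3) involves $q_t$ only through the standardized innovation of $u_t$, namely $\eta_t=\sqrt{p_2}q_{1t}+\sqrt{p_1}q_{2t}$. Let $g=\operatorname{tr}G$, and let $\eta(b)$ be the innovations computed from $y-Xb$. Apart from an endpoint term, the criterion is proportional to
$$g\,\|M\eta(b)\|^2+c\,\|\eta(b)\|^2.$$
It mixes the conditional equation with the equation that omits $\Delta x_t$. Both $a_i$ are positive, so (8) fails. Weak exogeneity therefore makes neither classical estimator efficient.

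**Failure of weak exogeneity.** Let $u_t$ be standard white noise and $\Delta x_t=\alpha_2u_{t-1}+e_t$, with $\alpha_2'\Sigma_e^{-1}\alpha_2=3$. Then $J=4$, and (7) gives the following values.

| $c$ | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|
| Classical approximation $c/J$ | 0.025 | 0.063 | 0.125 | 0.188 |
| Efficiency bound $\gamma m$ | 0.031 | 0.113 | 0.409 | 0.750 |

With half as many series as observations, the best attainable loss is more than three times the classical approximation.

## 5 Conclusion

When the number of series is proportional to the sample size, neither the conditional likelihood nor the full likelihood is generally efficient in model (1). The efficiency bound is given by (7). A single penalized equation attains it, with weights determined by five estimable scalars.

The results assume Gaussian errors, one cointegrating relation, no lagged differences and no deterministic terms. They concern estimation of the long-run relation and make no claim about nowcast risk. Extensions to richer dynamics, and the exact excess loss of the classical estimators, are left for future work.

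## Appendix A Main Proofs

Rescale $y$ so that $\gamma=1$, and put $Q=(Q_1u,Q_2u)$. Unless stated otherwise, we work along an arbitrary sequence of systems with $G_T\to G$. This gives the uniformity claims.

A linear transformation of $x_t$ leaves $u$, $M$ and $\Pi$ unchanged and brings (3) into the canonical form
$$W=(w,E),\qquad w=QG_T^{1/2}+e. \tag{A.1}$$
Here $e$ is $T\times2$ and $E$ is $T\times(n-2)$. Both have i.i.d. standard normal entries, and $u,e,E$ are independent. Let $M_E$ be the projection off $E$. Then
$$M=M_E-M_Ew(w'M_Ew)^{-1}w'M_E. \tag{A.2}$$

We use asymptotic freeness (Collins and Śniady, 2006). Normalized traces of words in $L,L',M_E$ converge in probability to the corresponding traces for a Haar unitary and a free projection of trace $1-c$. Freeness means that an alternating product of centred elements from the two algebras has trace zero.

### A.1 Preliminary Lemmas

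Call a matrix sequence *regular* if, for every $\varepsilon>0$, it is w.p.a.1 within $\varepsilon$ in operator norm of a fixed polynomial in $L,L',M$.

**Lemma A.1.**

(i) The kernel of $Q_2'MQ_2$ is $\mathcal X$. Its other eigenvalues exceed some $\delta_1>0$ w.p.a.1.

(ii) If $Z$ is regular, then $T^{-1}\operatorname{tr}Z$ and $T^{-1}u'Zu$ converge in probability to constants that depend on $(G_T)$ only through $G$. The matrices $\Pi$, $P$ and $S^-$ are regular.

*Proof.* (i) The kernel is $Q_2^{-1}\operatorname{col}(W)=\mathcal X$. The eigenvalues of $Q_2Q_2'$ are $p_2^{-1}\sin^2\{(2j-1)\pi/(4T+2)\}$. They are therefore bounded below outside the span $\mathcal U$ of the lowest $\lfloor n/2\rfloor$ eigenvectors.

Standard singular value bounds for Gaussian matrices show that, w.p.a.1,
$$\|(I-M_E)d\|\ge\|E'd\|/\|E\|\ge\|d\|/K\qquad\text{for all }d\in\mathcal U.$$
Hence the range of $M_E$, which contains that of $M$, makes an angle with $\mathcal U$ that is bounded away from zero. This gives $MQ_2Q_2'M\succeq\delta_1M$, and that matrix has the same nonzero eigenvalues as $Q_2'MQ_2$.

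(ii) For traces, $M-M_E$ has rank two and is negligible. For quadratic forms, substitute (A.2). This leaves products of terms $T^{-1}f'Z_0g$ and of $(w'M_Ew/T)^{-1}$, where $Z_0$ is a word in $L,L',M_E$, and $f,g$ are $u$ or columns of $w$.

Given $E$, each term $T^{-1}f'Z_0g$ has variance $O(1/T)$ and mean $T^{-1}\operatorname{tr}(Z_0\,\mathbb Egf')$. The matrix $\mathbb Egf'$ is approximable in norm by polynomials in $L,L'$, so the mean converges. In particular, $w'M_Ew/T\to(1-c)(I+G)$.

Finally, by (i), $\Pi$ is w.p.a.1 a fixed continuous function of $Q_2'MQ_2$. The Weierstrass theorem gives regularity of $\Pi$ and then of $S^-$. ∎

Let $\mu_T$ put mass $1/T$ on each eigenvalue of $S$. Let $\nu_T$ put mass $(u'f)^2/T$ on the eigenvalue with unit eigenvector $f$. By Lemma A.1, these measures converge weakly in probability to compactly supported limits $\mu$ and $\nu$. The next lemma is proved in Appendix B.

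**Lemma A.2.** There is a $\delta_0>0$ such that $\mu$ and $\nu$ are supported in $[\delta_0,\infty)$. Moreover, $\int x^{-1}d\mu(x)=m$.

Call a statistic *triangular-invariant* if it is unchanged by the transformations of Section 2.3 with $C$ lower triangular. Let $M_j$ be the projection off the first $j$ columns of $W$ in the original coordinates, so that $M_0=I$ and $M_n=M$. Triangular-invariant statistics are the functions of
$$\mathcal D=(M_1,\dots,M_n,(I-\Pi)u).$$

**Lemma A.3.** There is a prior on systems under which $G_T$ has the same range as $G$ and $G_T-G=O_p(T^{-1/2})$. Under the resulting mixture, there is a random vector $\xi$ such that:

(i) $\|\xi\|\le K\|u\|$ and $\|\xi-\Pi Pu\|=o_p(\sqrt T)$;

(ii) $\mathbb E\|S^-\xi\|^2=\mathbb E\operatorname{tr}(S^-PS^-)+o(T)$;

(iii) $\mathbb E(d'\xi)^2\le K$ for every function $d$ of $\mathcal D$ with $\|d\|\le1$.

*Proof.* *The prior.* The eigenvalues of $R$ lie in $[0,1-c)$. For $0\le t\le c$, put $Y(t)=(1-t)I-R\succ0$ and
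$$G(t)=tRY(t)^{-1},\qquad D(t)=\tfrac{d}{dt}G(t)=R(I-R)Y(t)^{-2},$$
$$H(t)=(1-t)(I+G(t))^{-1}=(I-R)^{-1}Y(t).$$
Then $G(c)=G$. Take $b=0$ and $\Sigma_e=I$. Let the rows of $A$ be independent, with row $j$ distributed as $\mathcal N(0,D_j/T)$, where $D_j=D(j/T)$. The matrix $G_T=A'A$ has the stated properties.

*The posterior.* Put $\hat H_j=Q'M_jQ/T$. Given $u$ and the preceding columns, column $j$ of $M_{j-1}W$ is Gaussian in a space of dimension $T-j+1$, with covariance $C_j=I+M_{j-1}QD_jQ'M_{j-1}/T$. Its direction $o$ has density
$$(\det C_j)^{-1/2}(o'C_j^{-1}o)^{-(T-j+1)/2}$$
with respect to the uniform law. Determinant identities give
$$\det C_j=\det(I+D_j\hat H_{j-1}),\qquad o'C_j^{-1}o=\frac{\det(I+D_j\hat H_j)}{\det(I+D_j\hat H_{j-1})}.$$
Multiplying over $j$, the conditional density of $\Pi u$ given $\mathcal D$ is proportional to $e^{-V(u)}$, where
$$V(u)=\tfrac12\|(\sqrt{p_2}Q_1+\sqrt{p_1}Q_2)u\|^2+\tfrac12\sum_{j=0}^nF_j(\hat H_j),$$
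$$F_j(H)=(T-j+1)\log\det(I+D_jH)-(T-j-1)\log\det(I+D_{j+1}H).$$
The first term of $F_j$ is omitted for $j=0$ and the second for $j=n$.

*The gradient.* The derivative of $\log\det(I+D(t)H)$ in $H$ is $\Gamma(t,H)=D(t)(I+HD(t))^{-1}$. On the range of $G$, $D(t)$ is invertible with a smooth inverse. Hence the first two derivatives of $F_j$ are $O(1)$ for $0<j<n$ and $O(T)$ for $j\in\{0,n\}$, uniformly over $H\succeq0$. For $0<j<n$ and $t=j/T$,
$$\nabla F_j=2\Gamma-(1-t)\partial_t\Gamma+O(1/T).$$
At $H=H(t)$ we have $I+HD=(1-t)Y^{-1}$, and therefore
$$(1-t)\Gamma=R+G(t),\qquad(1-t)\partial_t\Gamma=2\Gamma. \tag{A.3}$$

If $j/T\to t>0$, the first $j$ series have a feedback matrix converging to $G(t)$. Applying (A.1)–(A.2) to them gives $\hat H_j\to H(t)$ in probability. Also $\hat H_0\to I$. By (A.3) and bounded convergence, in probability,
$$T^{-1}\nabla F_0(\hat H_0)\to-R,\qquad T^{-1}\nabla F_n(\hat H_n)\to B,\qquad T^{-1}\sum_{0<j<n}\|\nabla F_j(\hat H_j)\|\to0.$$

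Now $\nabla V=P_uu$, where
$$P_u=(\sqrt{p_2}Q_1+\sqrt{p_1}Q_2)'(\sqrt{p_2}Q_1+\sqrt{p_1}Q_2)+T^{-1}\sum_j\sum_{i,k}[\nabla F_j(\hat H_j)]_{ik}Q_i'M_jQ_k.$$
The matrix $Q_1'Q_2+Q_2'Q_1$ vanishes except in its last diagonal entry. Thus $\|P_u\|\le K$, and $P_u-P$ is $o_p(1)$ in norm apart from that entry. Since $u_T=O_p(1)$, claim (i) holds for $\xi=\Pi\nabla V$.

*The Hessian.* Each entry of $\hat H_j$ has a gradient of norm at most $K\|u\|/T$. Hence $\nabla^2V-P_u$ has nuclear norm at most $K\|u\|^2/T$. The density has Gaussian tails, so integration by parts gives
$$\mathbb E(\xi\xi'\mid\mathcal D)=\Pi\,\mathbb E(\nabla^2V\mid\mathcal D)\,\Pi.$$
Since $S^-$ is a bounded function of $\mathcal D$, (ii) follows. Since $\mathbb E\|\nabla^2V\|\le K$, (iii) follows. ∎

### A.2 Proofs of the Theorems

**Proof of Theorem 4.** By (A.2), $\hat r$ differs by $o_p(\sqrt T)$ from $M_E$ applied to the sample path of $r$. In $\hat s_j$, substitute
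$$\mathring P=\{(1-c)I-M_E\}+M_Ew(w'M_Ew)^{-1}w'M_E.$$
Each resulting term factors into segments that lie between two Gaussian vectors independent of $E$. Write each outer $M_E$ as $(1-c)I$ plus its centred part. By freeness, a segment containing a factor $(1-c)I-M_E$ tends to zero, while
$$T^{-1}f'M_EL_\pm M_Eg\to(1-c)^2\langle f,\mathsf L_\pm g\rangle.$$
One term survives. It has $k$ such segments and $k-1$ inverse Gram matrices, which contribute $(1-c)^{k+1}$ in total. Hence $\hat s_j\to s_j(\vartheta)$, the case $k=0$ being immediate.

As $s$ is continuous and $\Theta$ is compact, it remains to show that $s$ is injective. Let $\mathcal H$ be the span of $w_t$ and $\Delta u_t$, and let $\Xi$ be the compression of $\mathsf L_+$ to $\mathcal H$. On $\mathcal H$ we have $P_w=I-rr'/\|r\|^2$. By induction on length, the $s_j$ determine $\langle r,Zr\rangle$ for all words $Z$ of length at most six in $\Xi,\Xi'$.

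For $f_t,g_t\in\mathcal H$, the Markov property gives $\mathbb Ef_tg_{t-1}=\mathbb E(f_tu_{t-1})\,\mathbb E(g_tu_t)/\gamma$. Let $\bar q_1$ be the projection of $q_{1t}$ on $\mathcal H$. It is orthogonal to $q_2=q_{2t}\in\mathcal H$, and
$$\tfrac12(\Xi+\Xi')=p_1\bar q_1\bar q_1'-p_2q_2q_2',\qquad\tfrac12(\Xi-\Xi')q_2=\sqrt{p_1p_2}\,\bar q_1.$$

The spectral measure of the symmetric part at $r$ has at most three atoms, so its moments up to order five determine it. Its only negative atom is at $-p_2$, with mass $\|r\|^4/(4\gamma p_2)>0$. This identifies $\phi$ and $\gamma$.

It also expresses $q_2$ as a known quadratic polynomial in $\Xi+\Xi'$ applied to $r$. The second identity then determines all inner products of $r,q_2,\bar q_1$. These give the covariance matrix of $P_wq_t$, which is $I-(I+G)^{-1}$. This identifies $G$. ∎

**Proof of Theorem 1.** Take $\delta\le\delta_0$, and let $\hat u_0$ be (6) evaluated at the true $\vartheta$. Then
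$$u-\hat u_0=(\Pi-S^-P\Pi)u+S^-Pu. \tag{A.4}$$
The squared norm of the first term, divided by $T$, is $\int\{1-x/\max(x,\delta)\}^2d\nu_T(x)$. It tends to zero by Lemma A.2.

By Lemma A.1, $T^{-1}\|u-\hat u_0\|^2$ converges to the same constant along every sequence with $G_T\to G$. We identify this constant under the prior of Lemma A.3. There $u-\hat u_0=S^-\xi+o_p(\sqrt T)$, and all terms are bounded by $K\|u\|$. Lemmas A.3(ii) and A.2 show that the constant is
$$\int\frac{x}{\max(x,\delta)^2}\,d\mu(x)=m.$$

By Theorem 4, replacing $\vartheta$ by $\hat\vartheta$ changes $P$, and hence $S^-$, by $o_p(1)$ in norm. Thus $y-X\hat b_*=\hat u_0+o_p(\sqrt T)$. Compactness of $\Theta$ gives $\mathcal L(\hat b_*)\le K\|u\|^2/T$, which yields convergence in mean. ∎

**Proof of Theorem 2.** Let $\hat u\in\mathbb R^T$ be any triangular-invariant statistic. Apply Lemma A.3(iii) to a multiple of $S^-d$, where $d$ is the unit vector along $\hat u_0-\hat u$. With (A.4), this gives $d'(u-\hat u_0)=o_p(\sqrt T)$ under the prior. Expanding the square,
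$$T^{-1}\|u-\hat u\|^2=m+(1+o_p(1))\,T^{-1}\|\hat u-\hat u_0\|^2+o_p(1). \tag{A.5}$$

(i) For an equivariant estimator, the law of $(u,\hat u,\hat u_0)$ depends on the system only through $\phi$, $\gamma$ and $G_T$. Consider events defined by these variables whose probability under the prior tends to zero. Their probability then tends to zero along some deterministic sequence $G_T=G+O(T^{-1/2})$ with the same range as $G$.

Along that sequence $G_T^{1/2}-G^{1/2}=O(T^{-1/2})$. Given $u$, the change from $G$ to $G_T$ in (A.1) is therefore a Gaussian mean shift of norm $O_p(1)$. The two sequences of laws are mutually contiguous, so (A.5) also holds at $G$. Replacing $\hat u_0$ by $y-X\hat b_*$ proves (i).

(ii) Theorem 1 gives the upper bound. For the lower bound, take any $\hat b$ and project $y-X\hat b$ on the ball of radius $2\sqrt T$. This increases the risk by $o(1)$ uniformly, since $\|u\|\le2\sqrt T$ with probability tending to one exponentially fast.

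The class $\mathcal C_T$ and the target $u$ are invariant under the triangular transformations. These form a solvable, hence amenable, group. The model is dominated, the action space is compact and convex, and the loss is convex. The Hunt–Stein theorem (Bondar and Milnes, 1981) then gives a triangular-invariant statistic whose maximal risk over $\mathcal C_T$ is no larger.

The prior gives $\mathcal C_T$ probability tending to one. By (A.5), this maximal risk is at least $m-o(1)$. ∎

**Proof of Corollary 1.** Repeat the last two proofs with the norm $\|Q_2\cdot\|$. The limiting constant becomes $\lim T^{-1}\operatorname{tr}(Q_2S^-PS^-Q_2')$. By the last paragraph of Appendix B.3, this equals $cm/(p_2+a_2m)$. Finally, $I-L=2\sqrt{\gamma p_2}\,Q_2$. ∎

**Proof of Theorem 3.** *First-order conditions.* Johansen's estimator minimizes
$$\|M_+L(y-Xb)\|^2/\|L(y-Xb)\|^2,$$
where $M_+=M-\hat r\hat r'/\hat r'\hat r$. The minimum lies in $[0,1]$. Since $MQ_2\Pi=0$, we have $\Pi L'M=\sqrt{p_1}\,\Pi Q_1'M$.

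It follows that the residual $\hat u$ of either classical estimator satisfies $\Pi P_\theta\hat u=0$, where
$$P_\theta=\theta_1L'L+Q_1'M(\theta_2Q_1+\theta_3Q_2).$$
Here $\theta$ is a random unit vector in the compact set where $\theta_1J_\theta\le0$, with $J_\theta=\theta_1+\theta_2/p_1$. For least squares, $\theta_1=0$.

Put $Z_\theta=\Pi P_\theta(I-S^-P)(I-\Pi)$, so that $\Pi P_\theta\hat u_0=Z_\theta u$. Given $W$, the vector $u$ is Gaussian with covariance at least $I/K$. Hence
$$\|Z_\theta u\|^2\ge K^{-1}\operatorname{tr}Z_\theta'Z_\theta-o_p(T).$$
Suppose that $\lim T^{-1}\operatorname{tr}Z_\theta'Z_\theta>0$ for each admissible $\theta$. By compactness and linearity in $\theta$, $T^{-1}\|\hat u-\hat u_0\|^2$ is then bounded away from zero w.p.a.1. Theorem 2(i) gives the result.

*The limit algebra.* It remains to exclude a zero limit. Work in the von Neumann algebra, with faithful trace $\tau$, generated by a Haar unitary $L$ and a free projection $M$ of trace $1-c$. Keep the same symbols for the limits. There $S^-$ is the inverse of $S$ on the range of $\Pi$, and $Q_1'Q_2+Q_2'Q_1=0$. If $Z_\theta=0$, then
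$$\Pi P_\theta=S_\theta S^-P,\qquad S_\theta=\Pi P_\theta\Pi. \tag{A.6}$$

Let $F$ be the projection on $\{x:Mx=x,\ MLx=Lx\}$. Then $\tau(F)\ge1-2c>0$. We claim that $\Pi F\ne0$.

Replacing $L$ by $e^{i\omega}L$ preserves both $F$ and the joint distribution of $(L,M)$. Hence $\tau(FE_\varepsilon)=\tau(F)\tau(E_\varepsilon)$, where $E_\varepsilon$ is the spectral projection of $L$ for frequencies in $[-\varepsilon,\varepsilon]$. Lemma A.1(i) gives $\|(I-\Pi)E_\varepsilon\|\le K\varepsilon$. If $\Pi F=0$, these facts imply $\tau(F)\le K^2\varepsilon^2$ for every $\varepsilon$, which is impossible.

Take $d$ in the range of $\Pi$ and $x$ in the range of $F$. Then $MQ_2d=0$ and $MQ_ix=Q_ix$. Therefore
$$\langle Q_2d,Q_ix\rangle=\langle Q_1d,Q_2x\rangle=0,\qquad\langle d,x\rangle=p_1\langle Q_1d,Q_1x\rangle. \tag{A.7}$$
Consequently $\Pi PF=J\,\Pi F$ and $\Pi P_\theta F=J_\theta\,\Pi F$. By (A.6),
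$$(J_\theta S-JS_\theta)S^-F=0.$$
Since $S^-F\ne0$, the spectral measure of $J_\theta S-JS_\theta$ on the range of $\Pi$ has an atom at zero, of mass $\varpi>0$, say.

*Excluding the atom.* Up to sign, this operator has the form (B.2) below, with coefficients $\tilde a_i=J_\theta a_i-J\theta_1p_i$ and $\tilde B_{11}=-\tilde a_1$. Its Stieltjes transform $\Psi$ therefore satisfies (B.5) with $x_2=0$.

Let $z\to0$ along the imaginary axis, so that $z\Psi\to\varpi$ and $|\Psi|\to\infty$. Terms of (B.5) with $x_k\ne0$ vanish. If $(\tilde a_1,\tilde a_2)\ne0$, the remaining terms sum to at most $1/(1+\varpi)<1$, a contradiction. Hence $\tilde a_1=\tilde a_2=0$.

If $J_\theta\ne0$, this gives (8), which is excluded. So $J_\theta=0$, and then $\theta_1=\theta_2=0$. Now $S_\theta=0$, and (A.6) gives $\Pi Q_1'MQ_2=0$. Since $MQ_2Q_2'M\succeq\delta_1M$, it follows that $MQ_1\Pi=0$. By (A.7), this forces $\Pi F=0$, a final contradiction. ∎

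## Appendix B Spectral Calculations

Integrals without limits denote $(2\pi)^{-1}\int_{-\pi}^\pi\cdot\ d\omega$.

### B.1 Compression by a Random Subspace

Let $U$ be an orthonormal basis for the range of $M_E$, and put $\mathbf U=I_2\otimes U$.

**Lemma B.1.** Let $\mathbf C$ be a deterministic symmetric $2T\times2T$ matrix with eigenvalues in $[1/K,K]$. Suppose it differs in bounded rank from a $2\times2$ array of real circulants with continuous symbol $C(\omega)\succ0$. Then
$$\Omega\int(C(\omega)+\Omega)^{-1}=cI_2 \tag{B.1}$$
has a unique real positive definite solution. With $\mathbf G=\mathbf U(\mathbf U'\mathbf C\mathbf U)^{-1}\mathbf U'$, every deterministic $\mathbf D$ of bounded norm satisfies
$$T^{-1}\operatorname{tr}\mathbf D\{\mathbf G-(\mathbf C+\Omega\otimes I)^{-1}\}\to0$$
in probability. The same holds with one block instead of two.

*Proof.* Let $\tau_2$ take the normalized trace of each block. Since $\mathbf C\mathbf G$ is the identity after compression to the range of $\mathbf U$, we have $\tau_2(\mathbf C\mathbf G)=(1-c)I_2+O(1/T)$.

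The law of $\mathbf G$ is unchanged when $U$ is multiplied by $e^{tO}$ with $O$ skew-symmetric. Differentiating at $t=0$, with $\mathbf O=I_2\otimes O$, gives
$$\mathbb E\{(I-\mathbf G\mathbf C)\mathbf O\mathbf G-\mathbf G\mathbf O(I-\mathbf C\mathbf G)\}=0.$$
Let $E_{ij}$ be the matrix units and take $O=E_{ij}-E_{ji}$. Multiply on the right by $I_2\otimes E_{ji}$, sum over $i,j$ and divide by $T$. Since $\sum E_{ij}ZE_{ji}=(\operatorname{tr}Z)I$ and $\sum E_{ji}ZE_{ji}=Z'$, we obtain
$$\mathbb E\{(I-\mathbf G\mathbf C)(\tau_2\mathbf G\otimes I)\}=c\,\mathbb E\mathbf G+O(1/T)$$
in operator norm.

The entries of $\tau_2\mathbf G$, and $T^{-1}\operatorname{tr}\mathbf D\mathbf G$, are $K/\sqrt T$-Lipschitz functions of the rotation in Frobenius norm. They have variance $O(T^{-2})$ by concentration on the special orthogonal group (Meckes, 2019, Chapter 5). The eigenvalues of $\tau_2\mathbf G$ are bounded above and below. With $\Omega_T=c(\mathbb E\tau_2\mathbf G)^{-1}$, it follows that
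$$\mathbb E\mathbf G=(\mathbf C+\Omega_T\otimes I)^{-1}+O(1/T).$$
Applying $\tau_2$ shows that every limit point of $\Omega_T$ solves (B.1).

For uniqueness, the map $\mathcal T(\Omega)=c\{\int(C+\Omega)^{-1}\}^{-1}$ is increasing and satisfies $\mathcal T(t\Omega)\prec t\mathcal T(\Omega)$ for $t>1$. Given two fixed points, take the least $t\ge1$ for which each is at most $t$ times the other. The strict inequality rules out $t>1$. ∎

### B.2 The Limiting Spectral Measures

In this subsection $a_1,a_2$ are arbitrary real numbers and $B_{11}\ge0$. The operator $S$ on $\mathcal X$ is defined by
$$d'Sd=a_1\|Q_1d\|^2+a_2\|Q_2d\|^2+B_{11}\|MQ_1d\|^2. \tag{B.2}$$
For the coefficients (4), this is the operator of Section 3.

The symbols of $Q_1'Q_1$ and $Q_2'Q_2$ are $\chi_1=\cos^2(\omega/2)/p_1$ and $\chi_2=\sin^2(\omega/2)/p_2$. The symbol of $Q_1'Q_2$ is purely imaginary and odd. Put $\sigma_\lambda=\lambda_1\chi_1+\lambda_2\chi_2$. The spectral density of $u$ is $f=1/(p_2\chi_1+p_1\chi_2)$, and $\int\chi_if=1$.

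Given $v_1,v_2>0$, set $\Psi=p_1v_1+p_2v_2$ and $\lambda_i=1/v_i-p_i/\Psi>0$. Then
$$\int\frac1{\sigma_\lambda}=\Psi,\qquad\int\frac{\chi_i}{\sigma_\lambda}=v_i,\qquad\int\frac{\chi_1\chi_2f}{\sigma_\lambda}=\frac{v_1v_2}{v_1+v_2}. \tag{B.3}$$
The first identity is the elementary integral $\int\sigma_\lambda^{-1}=(p_1p_2/\lambda_1\lambda_2)^{1/2}$. The others follow by solving the linear equations obtained from $p_1\chi_1+p_2\chi_2=1$ and the definitions of $\sigma_\lambda$ and $f$. The degenerate cases follow by continuity.

For $h$ such that both $d_i=a_i+p_ih$ are positive, define
$$v_1=\frac c{d_1}+\frac{1-c}{d_1+B_{11}},\qquad v_2=\frac c{d_2},\qquad\ell_i=\frac1{v_i}-d_i,\qquad z=h-\frac1\Psi. \tag{B.4}$$
Then $\lambda_i=a_i+zp_i+\ell_i$. For $k=(k_1,k_2)$ with $k_i\in\mathbb R^2$, put $\kappa_{ij}=\ell_i(G^{1/2}k_i)_j$ and
$$\Phi(k)=\sum_i\{\ell_ik_i'(I+G)k_i-\ell_i^2v_i\|k_i\|^2\}-\int\{(\kappa_{11}\chi_1+\kappa_{22}\chi_2)^2+(\kappa_{12}-\kappa_{21})^2\chi_1\chi_2\}\frac f{\sigma_\lambda}.$$
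If $B_{11}=0$, then $\ell_1=0$. In that case $k_1$, and the first block in the proof below, are deleted throughout.

**Lemma B.2.** For all large $h$, the form $\Phi$ is positive definite and
$$\int_{\mathbb R}\frac{d\mu(x)}{x+z}=\Psi,\qquad\int_{\mathbb R}\frac{d\nu(x)}{x+z}=\int\frac f{\sigma_\lambda}+\max_k\{2g'k-\Phi(k)\},$$
where the vector $g$ is analytic in $(\ell,\lambda)$ for $\lambda_1,\lambda_2>0$. Moreover, $T^{-1}\operatorname{tr}\{Q_2(S+z)^{-1}\Pi Q_2'\}\to v_2$.

*Proof.* For large $z$, the matrix $P_0=zI+\sum a_iQ_i'Q_i$ is uniformly positive definite. Put $\Lambda_1=B_{11}$, let $\Lambda_2$ be large, and define
$$Z=\Big(P_0+\sum_i\Lambda_iQ_i'MQ_i\Big)^{-1}.$$
Lemma A.1(i) and block inversion give $\|Z-(S+z)^{-1}\Pi\|\le K/\Lambda_2$ w.p.a.1. We compute limits for fixed $\Lambda_2$ and then let $\Lambda_2\to\infty$.

For fixed $\Lambda_2$, use (B.4) with $v_2=c/d_2+(1-c)/(d_2+\Lambda_2)$. Then $0<\ell_i<\Lambda_i$ and
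$$(1-\ell_i/\Lambda_i)(1-\ell_iv_i)=c.$$
Let $\mathbf Q$ stack $Q_1$ above $Q_2$, and put
$$\mathbf C=\mathbf QP_0^{-1}\mathbf Q'+\operatorname{diag}(\Lambda_i^{-1})\otimes I,\qquad\Omega=\operatorname{diag}(\ell_i^{-1}-\Lambda_i^{-1}).$$
The Woodbury identity and (B.3) give $\int(C+\Omega)^{-1}=\operatorname{diag}(\ell_i-\ell_i^2v_i)$. Hence $\Omega$ solves (B.1).

Up to a matrix of bounded rank and norm, $Z=P_0^{-1}-P_0^{-1}\mathbf Q'\mathbf G\mathbf QP_0^{-1}$. By Lemma B.1, in normalized traces it may be replaced by $(P_0+\sum\ell_iQ_i'Q_i)^{-1}$, whose symbol is $1/\sigma_\lambda$. This proves the two statements about traces.

Next, $\|MQ_id\|^2=\min_{k_i}\|M_E(Q_id-wk_i)\|^2$. Therefore
$$u'Zu=\max_{k,d}\Big\{2u'd-d'P_0d-\sum_i\Lambda_i\|M_E(Q_id-wk_i)\|^2\Big\}=u'P_0^{-1}u-\min_k\zeta_k'\mathbf G\zeta_k,$$
where $\zeta_k$ stacks the vectors $Q_iP_0^{-1}u-wk_i$.

The vector $\zeta_k$ is Gaussian, has bounded covariance and is independent of $E$. By Lemma B.1, we may replace $\mathbf G$ by $(\mathbf C+\Omega\otimes I)^{-1}$ in the limit. This replaces $\Lambda_i\|M_E\cdot\|^2$ by $\ell_i\|\cdot\|^2$ in the maximization. Maximizing over $d$ then gives
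$$\Big(u+\sum_i\ell_iQ_i'wk_i\Big)'\Big(P_0+\sum_i\ell_iQ_i'Q_i\Big)^{-1}\Big(u+\sum_i\ell_iQ_i'wk_i\Big)-\sum_i\ell_i\|wk_i\|^2.$$
Divide by $T$ and use (A.1). The limit is $\int f/\sigma_\lambda+2g'k-\Phi(k)$, where $g$ consists of integrals of bounded functions against $1/\sigma_\lambda$, multiplied by the $\ell_i$.

Finally, $\Phi(k)$ is the limit of $T^{-1}\min_d\{d'P_0d+\sum\ell_i\|Q_id-wk_i\|^2\}$. It is positive definite because $P_0$ is uniformly positive definite and $w'w/T\to I+G$. The maxima over $k$ therefore converge as well. ∎

Put $(x_1,x_2,x_3)=(a_1/p_1,\,(a_1+B_{11})/p_1,\,a_2/p_2)$. Eliminating $h=z+1/\Psi$ shows that the Stieltjes transform of $\mu$ satisfies
$$\frac c{1+(z+x_1)\Psi}+\frac{1-c}{1+(z+x_2)\Psi}+\frac c{1+(z+x_3)\Psi}=1. \tag{B.5}$$
By analytic continuation, this holds as a meromorphic identity for nonreal $z$. When $x_1=x_3$, it recovers, after a change of variable, the Wachter law found by Onatski and Wang (2018).

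### B.3 Proof of Lemma A.2

Now take the coefficients (4), and put $\rho_i=[(I+G)^{-1}]_{ii}$. Every positive definite matrix $Z$ satisfies $Z_{ii}(Z^{-1})_{ii}\ge1$. Since $c(I-R)^{-1}=I-(1-c)(I+G)^{-1}$, this gives
$$\omega_i:=(1-R_{ii})\{1-(1-c)\rho_i\}-c\ge0,\qquad\omega_0:=\rho_1(1+G_{11})-1\ge0. \tag{B.6}$$

*The root.* At $h=1$ we have $d_i=1-R_{ii}>0$ and $d_1+B_{11}=1+G_{11}$. By (B.6), $v_1\le1$ and $v_2<1$ there. Hence $z(1)<0$, and $v_1,v_2<1$ for all $h>1$.

The function $1/\Psi(h)$ is a weighted harmonic sum of positive affine functions, so it is concave. Thus $z(h)$ is convex on $[1,\infty)$, and it tends to infinity. It has exactly one zero $h_0>1$, and $z'(h)>0$ for $h\ge h_0$.

The equation $z(1/m)=0$ is (7), so $m=1/h_0=\Psi(h_0)$ is its unique solution in $(0,1)$. All quantities in (B.4) are analytic functions of $z$ on a neighbourhood of $[0,\infty)$.

*Positivity of $\Phi$.* Fix $h\ge h_0$ and put
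$$t_i=1-\ell_iv_i=d_iv_i\ge c,\qquad\iota_i=\lambda_i-(1-p_i)=\ell_i-R_{ii}+zp_i.$$
From (B.4), $t_2=c$ and $(B_{11}-\ell_1)t_1=cB_{11}$. Substitution gives
$$(\ell_i-R_{ii})(1-\rho_i+\rho_it_i)-(1-\rho_i)\ell_i(1-v_i)=\begin{cases}\omega_1+(t_1-c)\omega_0,&i=1,\\ \omega_2+c\rho_2\ell_2,&i=2.\end{cases}$$
Since $z\ge0$, it follows that
$$\iota_i(1-\rho_i+\rho_it_i)\ge(1-\rho_i)\ell_i(1-v_i), \tag{B.7}$$
with strict inequality for $i=2$. In particular $\iota_2>0$. Also $\iota_1>0$ unless $G_{11}=0$, which is the case $B_{11}=0$ where $k_1$ is absent and $\iota_1\ge0$.

We use three Cauchy–Schwarz inequalities. First, $\iota_1\chi_1+\iota_2\chi_2=\sigma_\lambda-1/f$, so
$$\int(\kappa_{11}\chi_1+\kappa_{22}\chi_2)^2\frac f{\sigma_\lambda}\le\sum_i\frac{\kappa_{ii}^2}{\iota_i}\int\chi_i\Big(f-\frac1{\sigma_\lambda}\Big)=\sum_i\frac{1-v_i}{\iota_i}\kappa_{ii}^2. \tag{B.8}$$
Second, by (B.3),
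$$(\kappa_{12}-\kappa_{21})^2\int\frac{\chi_1\chi_2f}{\sigma_\lambda}\le v_1\kappa_{12}^2+v_2\kappa_{21}^2.$$
Because $\kappa_{i1}^2+\kappa_{i2}^2=\ell_i^2k_i'Gk_i$, these two bounds give
$$\Phi(k)\ge\sum_i\Big\{\ell_it_i\,k_i'(I+G)k_i-\Big(\frac{1-v_i}{\iota_i}-v_i\Big)\kappa_{ii}^2\Big\}. \tag{B.9}$$
Third, $\kappa_{ii}^2\le\ell_i^2(1-\rho_i)\,k_i'(I+G)k_i$.

Together with (B.7), the third bound shows that both summands in (B.9) are nonnegative. The second is positive unless $k_2=0$.

Suppose $\Phi(k)=0$. Then $k_2=0$, so $\kappa_{22}=0$. If $k_1$ is present, equality in (B.8) requires $\kappa_{11}/\iota_1=\kappa_{22}/\iota_2$, so $\kappa_{11}=0$. Then (B.9) forces $k_1=0$. Thus $\Phi$ is positive definite for every $z\ge0$.

*The supports.* Both formulas in Lemma B.2 now extend analytically to a neighbourhood of $[0,\infty)$. Suppose the left endpoint $x_0$ of the support of $\mu$ or $\nu$ were nonpositive. The corresponding Stieltjes transform would extend analytically through $z=-x_0$, with real values on the real axis. By the Stieltjes inversion formula, the measure would have no mass near $x_0$, a contradiction. Both supports therefore lie in some $[\delta_0,\infty)$, and $\int x^{-1}d\mu=\Psi(h_0)=m$.

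Finally, $v_2$ is the Stieltjes transform of the limiting measure that gives weight $\|Q_2f\|^2/T$ to each eigenvector $f$ of $S$. That measure is dominated by $K\mu$, so the identity extends to $z=0$. There it equals $v_2(h_0)=cm/(p_2+a_2m)$, as used in Corollary 1. ∎
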